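\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\begin{document}
\title{Exact approximation error and local power of smoothed two-sample median tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moriyama \& Maesono \cite{MM} showed that the normal approximation of their smoothed median test has error $o(1)$. We find the exact order of this error for every bandwidth $h\to0$. Its smallest order is $N^{-1}\log N$, and we obtain the best constant and the best bandwidth. We also find the order-$h$ term of the local power, which is negative for every kernel with vanishing first moment. A self-normalized version attains the error $O(N^{-1})$. With a larger bandwidth and a nonnegative kernel, it has error $o(N^{-1/2})$ and is more powerful than the median test for smooth symmetric densities.
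\end{abstract}

Suppose that $X_1,\cdots,X_m$ and $Y_1,\cdots,Y_n$ are independent random samples from $F(x)$ and $F(x-\theta)$, and that $H_0:\theta=0$ is to be tested against $H_1:\theta>0$. We write $N=m+n$ and assume $\lambda_N=m/N\to\lambda\in(0,1)$. The median test statistic takes integer values, so its normal approximation has an error of order $N^{-1/2}$. To remove the discreteness, Moriyama \& Maesono \cite{MM} introduced a kernel smoothed statistic $\widetilde M$. They showed that $\widetilde M$ is asymptotically normal and keeps the Pitman efficiency of the median test when $h=o(N^{-1/2})$, or when $h=o(N^{-1/4})$ and the first moment of the kernel vanishes. Their error bound is $o(1)$, which does not tell whether smoothing improves the approximation, and they left the choice of $h$ open.

More is known for one sample. Chen \& Hall \cite{CH} showed that smoothing with $Nh/\log N\to\infty$ can reduce the coverage error of intervals for a quantile to $O(N^{-1})$. Maesono et al.\ \cite{MML} gave an Edgeworth expansion of the smoothed sign test for $h=cN^{-d}$, $1/4<d<1/2$. In these works the kernel is centered at a fixed point, and $h$ is so large that no lattice term remains. Here the center is the combined sample median, and the best bandwidth lies just where the lattice term disappears.

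We first prove an expansion of $\widetilde M$ which is valid for all $h\to0$, under $H_0$ and local alternatives. It gives the exact order of the error, necessary and sufficient conditions on $h$, and the best bandwidth. It also corrects the power comparison in \cite[Theorem 3]{MM}, whose conditions on the kernel turn out to be incompatible. We then show that a different standardization gives both a smaller error and a true gain of power. The smoothed Wilcoxon test of \cite{MM} is not treated here.

\section{The median test and its smoothed version}

\subsection{The test statistics}

As in \cite{MM}, we take $N=2r+1$ odd. Let $Z_1,\cdots,Z_N$ be the combined sample, with $Z_i=X_i$ for $i\le m$, and let $Z$ be its median. The two statistics are
$$M^\dagger=\sum_{i=1}^m I(X_i<Z),\qquad \widetilde M=\sum_{i=1}^mK\Bigl(\frac{Z-X_i}{h}\Bigr),\qquad K(t)=\int_{-\infty}^tk(u)du,$$
and both are standardized by
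$$E_1=\frac m2\Bigl(1-\frac1N\Bigr),\qquad V_1=\frac{mn}{4N}.$$
Throughout the paper $h=h_N>0$ tends to $0$, and the following conditions hold.
\begin{itemize}
\item[(F)] $F$ is continuous, $F(z_0)=1/2$, and $F$ has a positive Lipschitz density $f$ on some interval $[z_0-2\eta,z_0+2\eta]$. We put $f_0=f(z_0)$.
\item[(K)] $k(t)=0$ for $t\le0$, $\int k=1$, and $|k(t)|\le C(1+t)^{-4}$ for $t>0$.
\end{itemize}
Condition (F) is weaker than the continuous differentiability used in \cite{MM}, and it admits the double exponential distribution. The kernel may take negative values. The tail bound in (K) is not stated in \cite{MM}, but all the one-sided kernels given there satisfy it.

For $t\ge0$ put $L(t)=1-K(t)$, and define
$$A=\int_0^\infty L(t)dt=\int_0^\infty tk(t)dt,\qquad B=\int_0^\infty L^2(t)dt>0,$$
$$b(h)=\frac12-E\Bigl[K\Bigl(\frac{z_0-X_1}h\Bigr)\Bigr],\qquad \mu=mhf_0 .$$
The constant $A$ is $A_{1,1}^*$ of \cite{MM}. The number $\mu$ is approximately the expected number of $X_i$ in $(z_0-h,z_0)$.

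\subsection{Local power}

We always take $\theta=\xi/\sqrt N$ with fixed $\xi\ge0$. Let $\Phi$, $\phi$ and $v_{1-\alpha}$ be the standard normal distribution function, density and $(1-\alpha)$th quantile, where $0<\alpha<1$. Following \cite{MM}, the local power of a statistic $S$ is
$$LP[S]=P_\theta\bigl[V_0[S]^{-1/2}(S-E_0[S])>v_{1-\alpha}\bigr].$$
As a benchmark we use the power $\pi_N$ of the randomized median test of exact size $\alpha$. Put
$$\delta_N=V_1^{-1/2}(E_\theta[M^\dagger]-E_1),\qquad \delta=2\sqrt{\lambda(1-\lambda)}\,f_0\xi .$$

\begin{lemma}
We have $\delta_N\to\delta$, $\pi_N=\Phi(\delta_N-v_{1-\alpha})+O(N^{-1})$ and $LP[M^\dagger]=\pi_N+O(N^{-1/2})$.
\end{lemma}
\noindent{\it Proof.} This is a standard lattice computation, given in the Appendices.

\subsection{Significance probability}

We now define a function which measures the discreteness left after smoothing. Let $T_1,T_2,\cdots$ be the points of a Poisson process of rate $\mu$ on $(0,\infty)$, and let $\langle y\rangle$ be the fractional part of $y$. Put
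$$\Psi_\mu(y)=\frac12-E\Bigl\langle y+\sum_iL(T_i)\Bigr\rangle,\qquad \rho(\mu)=\sup_y|\Psi_\mu(y)| .$$
For $\mu=0$ this is the sawtooth function in the lattice expansion of Esseen \cite{Es}. Its decay is governed by
$$\gamma=\inf_{j=1,2,\cdots}\int_0^\infty\{1-\cos(2\pi jL(t))\}dt .$$

\begin{lemma}
We have $0<\gamma<2\pi^2B$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that
$$c_\epsilon e^{-(\gamma+\epsilon)\mu}\le\rho(\mu)\le C(1+\mu)e^{-\gamma\mu}\qquad(\mu\ge0).$$
\end{lemma}
\noindent{\it Proof.} The proof is in the Appendices.

\section{Smoothed median test}

\subsection{Asymptotic properties}

Write $e_\theta=E_\theta[\widetilde M]$ and $\sigma_\theta^2=V_\theta[\widetilde M]$. Let $\Phi_\theta$ and $p_\theta$ be the distribution function and the density of $N(e_\theta,\sigma_\theta^2)$. The following expansion needs no condition on $A$ or on the speed of $h\to0$.

\begin{theorem}
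Under (F) and (K), we have
$$\sigma_\theta^2=V_1+\mu\{B-(1-\lambda_N)A\}+O(1+Nh^2).$$
Further, for all large $N$ and all $y$,
\begin{align*}
P_\theta[\widetilde M\le y]&\le\Phi_\theta(y)+p_\theta(y)\Psi_\mu(y+N^{-1/2})+CR_N,\\
P_\theta[\widetilde M\le y]&\ge\Phi_\theta(y)+p_\theta(y)\Psi_\mu(y-N^{-1/2})-CR_N,
\end{align*}
where $R_N=N^{-1}+h^2+N^{-3/5}e^{-\gamma\mu}$.
\end{theorem}
\noindent{\it Proof.} We represent $\widetilde M$ conditionally as a sum of independent variables. The details are in the Appendices.

\medskip
Our main result concerns
$$\Delta_N=\sup_{x}\Bigl|P_0\bigl[V_1^{-1/2}(\widetilde M-E_1)\le x\bigr]-\Phi(x)\Bigr|,$$
the quantity shown to be $o(1)$ in \cite[Theorem 2]{MM}. The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants for large $N$.

\begin{theorem}
Under (F) and (K), for every sequence $h\to0$ we have
$$\Delta_N\asymp\min\Bigl\{1,\ \frac{\rho(\mu)}{\sqrt N}+h+\sqrt N\,|b(h)|\Bigr\}.$$
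In particular,
\begin{itemize}
\item[(i)] $\Delta_N\to0$ if and only if $\sqrt N\,b(h)\to0$;
\item[(ii)] $\Delta_N=o(N^{-1/2})$ if and only if $A=0$, $Nh\to\infty$ and $\sqrt Nh\to0$.
\end{itemize}
\end{theorem}
\noindent{\it Proof.} The proof is in the Appendices.

\begin{remark}
We have $b(h)=hf_0A+O(h^2)$. If $f'(z_0)$ exists, dominated convergence gives
$$b(h)=hf_0A-\frac{h^2}2f'(z_0)\int t^2k(t)dt+o(h^2).$$
Thus (i) contains both cases of \cite[Theorem 2]{MM}, and neither bandwidth condition there can be relaxed in general. For the bandwidth $h=N^{-1/4}/\log N$ used in the simulations of \cite{MM}, $\Delta_N$ is of larger order than the error of the discrete test.
\end{remark}

It is suggested in \cite[Remark 3]{MM} that the normal approximation involves no tradeoff in $h$. Theorem 2 shows that there is one, and it can be solved exactly. Put
$$h_N^*=\frac{\log N+2\log\log N}{2\gamma mf_0},\qquad C^*=\frac{B}{\sqrt{2\pi e}\,\gamma\,\lambda(1-\lambda)} .$$

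\begin{theorem}
Assume (F), (K) and $A=0$. For every sequence $h\to0$ we have
$$\liminf_{N\to\infty}\frac{N}{\log N}\,\Delta_N\ge C^* .$$
For $h=h_N^*$ we have $N\Delta_N/\log N\to C^*$, and every sequence with this limit satisfies $h/h_N^*\to1$.
\end{theorem}
\noindent{\it Proof.} The proof is in the Appendices.

\begin{remark}
The constant $C^*$ does not depend on $F$. By Lemma 2, it exceeds $\{2\pi^2\sqrt{2\pi e}\,\lambda(1-\lambda)\}^{-1}$ for every kernel. The choice $h=N^{-1}\log N\log\log N$ needs no knowledge of $f_0$, and by Theorem 2 it loses only a factor of order $\log\log N$.
\end{remark}

\subsection{Local power}

The next theorem gives the first two terms of the local power. For $\xi=0$ its second part says that the size is $\alpha+o(h)$, so the sizes agree to the order at which the powers are compared.

\begin{theorem}
Under (F) and (K), $LP[\widetilde M]\to\Phi(\delta-v_{1-\alpha})$ for every $h\to0$. If in addition $f'$ exists and is continuous near $z_0$, and $h\ge h_N^*$, then
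$$\lim_{N\to\infty}\frac{LP[\widetilde M]-\pi_N}{h}=\delta\,\phi(\delta-v_{1-\alpha})\Bigl\{2f_0\Bigl(A-\frac B{1-\lambda}\Bigr)-A\frac{f'(z_0)}{f_0}\Bigr\}.$$
When $\sqrt Nh\to\infty$, we may replace $\pi_N$ by $LP[M^\dagger]$.
\end{theorem}
\noindent{\it Proof.} The proof is in the Appendices.

\begin{remark}
Theorem 3 of \cite{MM} states that this limit is positive if $A=0$ and $A_{1,1,1}^*=\int tk(t)K(t)dt>0$. No such kernel exists, because integration by parts gives
$$A_{1,1,1}^*=\frac12\int_0^\infty\{1-K^2(t)\}dt=A-\frac B2 .$$
For $A=0$ our coefficient agrees with the one computed in the appendix of \cite{MM}, but it is negative whenever $\xi>0$. So the condition which removes the leading bias also forces a loss of power.
\end{remark}

\section{Self-normalized smoothed median test}

The terms $h$ and $\sqrt N|b(h)|$ in Theorem 2 come from the use of $E_1$ and $V_1$. We replace them by the classical permutation mean and, up to the factor $(N-1)/N$, the permutation variance. Put $K_l=K((Z-Z_l)/h)$, $\overline K=N^{-1}\sum_{l=1}^NK_l$ and
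$$\widehat V=\lambda_N(1-\lambda_N)\sum_{l=1}^N(K_l-\overline K)^2,\qquad \widehat M=\frac{\widetilde M-m\overline K}{\sqrt{\widehat V}},$$
with $\widehat M=0$ if $\widehat V=0$. Since $K_l=0$ for $Z_l\ge Z$, this test also uses only the observations up to the combined median.

The permutation expansions of Robinson \cite{Ro} and Bickel \& van Zwet \cite{BZ} ask that a fixed proportion of the scores be spread out. Here all but a vanishing proportion are close to $0$ or $1$. Still, we have the following bound.

\begin{theorem}
Under (F) and (K), there is a constant $C_0$ such that, for every $h\to0$ with $Nh\ge C_0\log N$,
$$\sup_x\bigl|P_0[\widehat M\le x]-\Phi(x)\bigr|=O(N^{-1}+hN^{-1/2}).$$
\end{theorem}
\noindent{\it Proof.} The proof is in the Appendices.

\begin{theorem}
Assume (F) and (K), that $f'$ exists and is continuous near $z_0$, and that $\sqrt Nh\to\infty$. Then
$$\lim_{N\to\infty}\frac{P_\theta[\widehat M>v_{1-\alpha}]-\pi_N}{h}=\delta\,\phi(\delta-v_{1-\alpha})\Bigl\{2f_0(A-B)-A\frac{f'(z_0)}{f_0}\Bigr\}.$$
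\end{theorem}
\noindent{\it Proof.} The proof is in the Appendices.

\begin{remark}
For $k\ge0$ we have $A>0$ and $A-B=\int K(1-K)>0$. The latter integral is the known variance reduction of kernel distribution estimators (Azzalini \cite{Az}). So the limit is positive when $\xi>0$ and $f'(z_0)\le0$, which includes the symmetric case. The test $\widehat M$ then has the gain of order $h$ sought in \cite{MM}, while its size is $\alpha+o(N^{-1/2})$.
\end{remark}

\section{Appendices}

Below, $N$ is large, and $c,C$ are positive constants which may depend on $F,k,\lambda,\xi,\alpha$. A term is {\it negligible} if it is $O(N^{-p})$ for every $p$, uniformly in the other variables. We put
$$\omega=1+Nh^2,\qquad u_N=N^{-1/2}\log N,$$
$$W=1+\sqrt N|Z-z_0|,\qquad \mathcal G=\{|Z-z_0|\le u_N\}.$$

\medskip\noindent{\bf Preliminaries}

\medskip\noindent{\it (a) Sample medians.}
Hoeffding's inequality, applied to the number of observations below $z_0\pm t$, gives $P_\theta[|Z-z_0|>t]\le Ce^{-cNt^2}$ for $0\le t\le\eta$. Hence $P_\theta[\mathcal G^c]$ is negligible and $E_\theta[W^2I(\mathcal G)]=O(1)$.

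Let $Z'$ and $Z''$ be the $r$th smallest observation after deleting $X_1$ and $Y_1$, respectively. They satisfy the same tail bound. The central limit theorem for the same counts shows that $\sqrt N(Z'-z_0)$ and $\sqrt N(Z''-z_0)$ converge in law to $N((1-\lambda)\xi,(2f_0)^{-2})$.

\medskip\noindent{\it (b) Kernel integrals.}
Put $g(z)=\int_{-\infty}^zL((z-x)/h)dF(x)$, so that $g(z_0)=b(h)$. By (K), $|L(t)|\le C(1+t)^{-3}$. For $|z-z_0|\le\eta$ and $x_0=z_0-2\eta$,
$$g(z)=h\int_0^{(z-x_0)/h}L(t)f(z-ht)dt+\int_{-\infty}^{x_0}L\Bigl(\frac{z-x}h\Bigr)dF(x).$$
The last term and its Lipschitz constant in $z$ are $O(h^3)$. So $g$ is Lipschitz there, and
\begin{equation}\label{g}
g(z)=hAf(z)+O(h^2),\qquad g'(z)=h\int_0^{(z-x_0)/h}L(t)f'(z-ht)dt+O(h^3)=O(h),
\end{equation}
the second formula holding almost everywhere. The first formula also holds with $L^2$ or $|L|$ in place of $L$, and $B$ or $\int|L|$ in place of $A$.

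Define
$$D_X=\sum_{X_i<Z}L\Bigl(\frac{Z-X_i}h\Bigr),\qquad D_Y=\sum_{Y_j<Z}L\Bigl(\frac{Z-Y_j}h\Bigr),$$
so that $\widetilde M=M^\dagger-D_X$. We have $X_1<Z$ if and only if $X_1<Z'$, and then $Z=Z'$. Therefore $E_\theta[D_X]=mE_\theta[g(Z')]$, and likewise $E_\theta[D_Y]=nE_\theta[g(Z''-\theta)]$. By (a) and (\ref{g}), up to negligible terms,
\begin{equation}\label{bias}
E_\theta[D_X]=mb(h)+O(\sqrt Nh),\qquad\text{and}\quad E_\theta[D_X]=O(Nh^2)\ \text{ if }A=0 .
\end{equation}
If $f'$ is continuous near $z_0$, then $g'(z)=h\{Af'(z_0)+o(1)\}$ as $h\to0$ and $z\to z_0$. The tail bound in (a) gives uniform integrability. So, again up to negligible terms,
\begin{equation}\label{shift}
\begin{split}
E_\theta[D_X]&=m\{b(h)+(1-\lambda_N)\theta hAf'(z_0)\}+o(\sqrt Nh),\\
E_\theta[D_Y]&=n\{b(h)-\lambda_N\theta hAf'(z_0)\}+o(\sqrt Nh).
\end{split}
\end{equation}

\medskip\noindent{\it (c) A conditional representation.}
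We work on $\mathcal G$, and condition on $Z$ and on the sample to which $Z$ belongs. A star denotes this conditioning. There remain $m'\in\{m-1,m\}$ of the $X_i$ and $n'=2r-m'$ of the $Y_j$. They are distributed as independent observations conditioned on exactly $r$ of them being below $Z$. Thus
$$P^*[M^\dagger=u]\propto\binom{m'}u\binom{n'}{r-u}e^{\tau u},$$
where the log odds ratio is
$$\tau=\int_{Z-\theta}^Z\frac{f(x)\,dx}{F(x)\{1-F(x)\}}=4f_0\theta+O(W/N).$$
Given $M^\dagger$ as well, the observations below $Z$ are independent and follow their own distributions truncated at $Z$.

The generating polynomial of a hypergeometric distribution has only real zeros (Vatutin \& Mikhailov \cite{VM}). The factor $e^{\tau u}$ only rescales them. Hence the conditional generating polynomial of $M^\dagger$ is $\prod_{i=1}^r(1-p_i+p_iw)$ with $p_i\in[0,1]$, and conditionally
\begin{equation}\label{rep}
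(M^\dagger,D_X,D_Y)\overset d=\Bigl(\sum_{i=1}^rI_i,\ \sum_{i=1}^rI_i\ell_i,\ \sum_{i=1}^r(1-I_i)\ell_i'\Bigr).
\end{equation}
Here all $I_i,\ell_i,\ell_i'$ are independent, and $I_i$ is Bernoulli with mean $p_i$. The $\ell_i$ are copies of $\ell=L((Z-X)/h)$, where $X$ follows $F$ truncated to $(-\infty,Z)$. The $\ell_i'$ are copies of $\ell'$, defined in the same way with $Z-\theta$ in place of $Z$. These variables are bounded. By (\ref{g}),
\begin{equation}\label{ell}
\begin{gathered}
E^*|\ell|=O(h),\qquad E^*\ell=2b(h)+O(hW/\sqrt N),\\
E^*\ell^2=2hf_0B+O(h^2+hW/\sqrt N),
\end{gathered}
\end{equation}
and the same holds for $\ell'$.

Let $\kappa_j$ be the conditional cumulants of $M^\dagger$. At $\tau=0$ the distribution is symmetric about $m'/2$ and has variance $m'n'/\{4(2r-1)\}=V_1+O(1)$. Also $d\kappa_j/d\tau=\kappa_{j+1}$, and $\kappa_4=O(N)$ for every $\tau$ by the Bernoulli representation. Taylor's formula gives
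\begin{equation}\label{kap}
\kappa_1=\frac m2+4V_1f_0\theta+O(W),\qquad\kappa_2=V_1+O(1),\qquad\kappa_3=O(\sqrt N).
\end{equation}
The conditional cumulants $\widetilde\kappa_j$ of $\widetilde M\overset d=\sum I_i(1-\ell_i)$ satisfy
\begin{align*}
\widetilde\kappa_1&=\kappa_1(1-E^*\ell)=(\text{a nonrandom number})+O(\sqrt\omega\,W),\\
\widetilde\kappa_2&=\kappa_2(1-E^*\ell)^2+\kappa_1V^*[\ell]=V_1(1-4hf_0A)+\mu B+O(\omega+\sqrt\omega\,W),\\
\widetilde\kappa_3&=\kappa_3+O(NE^*|\ell|)=O(\sqrt{N\omega}).
\end{align*}
In particular, $\widetilde\kappa_2/V_1\to1$ uniformly on $\mathcal G$. Since $|\widetilde M|\le CN$, the event $\mathcal G^c$ contributes negligibly to the moments. From $\sigma_\theta^2=E_\theta[\widetilde\kappa_2]+V_\theta[\widetilde\kappa_1]$ and $4V_1hf_0=(1-\lambda_N)\mu$, we get
\begin{equation}\label{var}
\sigma_\theta^2=V_1+\mu\{B-(1-\lambda_N)A\}+O(\omega).
\end{equation}
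On $\mathcal G$ we also have $\widetilde\kappa_1-e_\theta=O(\sqrt\omega\,W)$ and $\widetilde\kappa_2-\sigma_\theta^2=O(\omega W)$.

\medskip\noindent{\it (d) Characteristic functions.}
Put
$$\varphi^*(s)=E^*e^{is\widetilde M},\qquad\varphi(s)=E_\theta e^{is\widetilde M},\qquad\varphi_0(s)=e^{ie_\theta s-\sigma_\theta^2s^2/2}.$$
The summands in (\ref{rep}) are bounded. So there is a constant $s_0\in(0,1)$ such that, on $\mathcal G$ and for $|s|\le s_0$,
$$\log\varphi^*(s)=i\widetilde\kappa_1s-\widetilde\kappa_2s^2/2+O(\sqrt{N\omega}\,|s|^3+Ns^4),$$
with the remainder at most $\widetilde\kappa_2s^2/4$ in modulus. Absorbing powers of $\sqrt N|s|$ into the exponential, we obtain
$$\bigl|\varphi^*(s)-\varphi_0(s)\{1+is(\widetilde\kappa_1-e_\theta)\}\bigr|\le C\omega W^2s^2e^{-cNs^2}.$$
Off $\mathcal G$ the left side is at most $CN|s|$. As $E_\theta[\widetilde\kappa_1]=e_\theta$, it follows that
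\begin{equation}\label{center}
|\varphi(s)-\varphi_0(s)|\le C\omega s^2e^{-cNs^2}+N^{-2}|s|\qquad(|s|\le s_0).
\end{equation}

Next put $\chi(s)=E^*e^{-is\ell}$ and $w=e^{is}\chi(s)$, so that $\varphi^*(s)=\prod(1-p_i+p_iw)$. For $|w|\le1$,
$$|1-p+pw|\le1-p(1-|w|),\qquad|1-p+pw|^2\le1-p(1-p)|1-w|^2 .$$
Therefore, on $\mathcal G$,
\begin{equation}\label{far}
|\varphi^*(s)|\le e^{-cN(1-|\chi(s)|)},\qquad|\varphi^*(s)|\le e^{-cN|1-w|^2}.
\end{equation}

Choose a bounded set $J\subset(0,\infty)$ of positive measure on which $k\ne0$. Let $\nu$ be the law of $L(T)$ for $T$ uniform on $J$. The derivative of a Lipschitz function vanishes almost everywhere on the preimage of a null set, so $\nu$ is absolutely continuous. Its characteristic function thus satisfies $\sup_{|s|\ge s_1}|\widehat\nu(s)|<1$ for each $s_1>0$. On $\mathcal G$ the density of $(Z-X)/h$ is at least $ch$ on $J$, so the law of $\ell$ dominates $ch\nu$. This gives a Cram\'er type bound of the kind used in \cite{CH}:
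\begin{equation}\label{cramer}
1-|\chi(s)|\ge c(s_1)h\qquad(|s|\ge s_1).
\end{equation}

\medskip\noindent{\bf Proof of Lemma 1}

\medskip
By (\ref{kap}), $E_\theta[M^\dagger]-E_1=4V_1f_0\theta+O(1)$ and $V_\theta[M^\dagger]=V_1+O(1)$. Thus $\delta_N\to\delta$. The proofs of (\ref{center}) and (\ref{far}) apply to $M^\dagger$, with $\ell=0$ and $\omega=1$. In particular its characteristic function $\varphi_\dagger$ is negligible on $s_0\le|s|\le\pi$. For a half-integer $y$, the integral of the Dirichlet kernel gives
$$P_\theta[M^\dagger\le y]=\frac12+\frac1{2\pi}\int_{-\pi}^\pi\frac{E_\theta\sin\{s(y-M^\dagger)\}}{2\sin(s/2)}ds .$$
Replacing the denominator by $s$ costs at most $C\int_{-\pi}^\pi|s\varphi_\dagger(s)|ds=O(N^{-1})$. Then (\ref{center}) and the inversion formula for the normal law give
$$P_\theta[M^\dagger\le y]=\Phi\bigl(V_1^{-1/2}(y-E_1)-\delta_N\bigr)+O(N^{-1}).$$
For arbitrary $y$ this holds with error $O(N^{-1/2})$, so $LP[M^\dagger]=\Phi(\delta_N-v_{1-\alpha})+O(N^{-1/2})$.

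The randomized test rejects for large values of $M^\dagger$ plus an independent uniform variable on $(-1/2,1/2)$. The distribution function of this sum interpolates linearly between the above values at half-integers. So it satisfies the last display for all $y$, with error $O(N^{-1})$. The critical value is therefore $E_1+\sqrt{V_1}\{v_{1-\alpha}+O(N^{-1})\}$, and the formula for $\pi_N$ follows.

\medskip\noindent{\bf Proof of Lemma 2}

\medskip
We have $\gamma\ge|J|\{1-\sup_{|s|\ge2\pi}|\widehat\nu(s)|\}>0$. Since $1-\cos x<x^2/2$ for $x\neq0$, we also have $\gamma<2\pi^2B$. Put
$$\Gamma(s)=\int_0^\infty(e^{-isL(t)}-1)dt,\qquad c_j=e^{\mu\Gamma(2\pi j)} .$$
The sum $D=\sum L(T_i)$ converges absolutely almost surely, and $Ee^{-2\pi ijD}=c_j$. Hence $\Psi_\mu$ has period $1$, mean $0$ and Fourier series
\begin{equation}\label{fourier}
\sum_{j\ne0}\frac{c_je^{-2\pi ijy}}{-2\pi ij},\qquad|c_j|\le e^{-\gamma\mu}.
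\end{equation}
So $\rho(\mu)\ge|c_j|/(2\pi j)$ for each $j\ge1$. Choosing $j$ with $-{\rm Re}\,\Gamma(2\pi j)\le\gamma+\epsilon$ gives the lower bound.

For $S=\langle y+D\rangle$ we have $\Psi_\mu(y)=\int_0^1(P[S\le u]-u)du$. The Erd\H{o}s--Tur\'an inequality states that, for each integer $H\ge1$,
$$\sup_{0\le u\le1}|P[S\le u]-u|\le C\Bigl(\frac1H+\sum_{j=1}^H\frac{|Ee^{2\pi ijS}|}j\Bigr).$$
Taking $H=\lceil e^{\gamma\mu}\rceil$ gives the upper bound.

\medskip\noindent{\bf Proof of Theorem 1}

\medskip
The variance is (\ref{var}). Let $\zeta$ be independent of the data, with density proportional to $x^{-4}\sin^4(x/4)$. It has finite variance, and its characteristic function $q$ is Lipschitz and vanishes outside $[-1,1]$. We first prove that, uniformly in $y$,
\begin{equation}\label{smooth}
P_\theta[\widetilde M+\zeta/N\le y]-\Phi_\theta(y)=p_\theta(y)E\Psi_\mu(y-\zeta/N)+O(R_N).
\end{equation}
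By Fourier inversion, the left side equals
\begin{equation}\label{inv}
\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{-isy}}{-is}\{\varphi(s)q(s/N)-\varphi_0(s)\}ds .
\end{equation}
By (\ref{center}) and $|q(s/N)-1|\le C|s|/N$, the part $|s|\le s_0$ is $O(\omega/N)=O(N^{-1}+h^2)$. On $|s|>s_0$ the contribution of $\varphi_0$ is negligible.

Fix a large constant $C_1$. If $\mu\ge C_1\log N$, then (\ref{far}) and (\ref{cramer}) give $|\varphi(s)|\le CN^{-2}$ for $|s|\ge s_0$, and Lemma 2 gives $\rho(\mu)\le CN^{-1}$. So (\ref{smooth}) holds in this case.

Now suppose $\mu<C_1\log N$, so that $h=O(N^{-1}\log N)$. As in the lattice case \cite{Es,DH}, we have to evaluate $\varphi$ near the multiples of $2\pi$. Put $\epsilon_N=N^{-1/6}\log^2N$. For $|s|\le7N$ we have $|e^{-isL(t)}-1|\le C\min\{1,N(1+t)^{-3}\}$, and so
$$\int_0^\infty|e^{-isL(t)}-1|dt\le CN^{1/3},\qquad\int_0^\infty t|e^{-isL(t)}-1|dt\le CN^{2/3}.$$
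On $\mathcal G$ the density of $(Z-X)/h$ at $0<t\le\eta/h$ is $h\{2f_0+O(u_N+ht)\}$. The range $t>\eta/h$ contributes $O(Nh^3)$ to both $\chi(s)-1$ and $h\Gamma(s)$. Hence
\begin{equation}\label{chi}
\begin{split}
\chi(s)-1&=2hf_0\Gamma(s)+O(hu_NN^{1/3}+h^2N^{2/3}+Nh^3)\\
&=2hf_0\Gamma(s)+O(\epsilon_N/N).
\end{split}
\end{equation}
In particular, $|\chi(s)-1|\le CN^{-2/3}\log N=o(u_N)$.

Write $s=2\pi j+u$ with $|j|\le N$ and $|u|\le\pi$. If $|u|\ge u_N$, then $|1-w|\ge|u|/2$, and $\varphi(s)$ is negligible by (\ref{far}). If $|u|\le u_N$, then $w=e^z$ with $z=iu+\log\chi(s)=O(u_N)$. Expanding each factor $1-p_i+p_ie^z$, we get
\begin{align*}
\varphi^*(s)&=\exp\{\kappa_1z+\kappa_2z^2/2+O(N|z|^3)\}\\
&=\exp\{i\kappa_1u-\kappa_2u^2/2+\kappa_1(\chi(s)-1)+O(\epsilon_N)\},
\end{align*}
because $Nu_N|\chi-1|$, $N|\chi-1|^2$ and $Nu_N^3$ are all $O(\epsilon_N)$.

We have $\kappa_1=m/2+O(\sqrt N)$, and $\Gamma$ is Lipschitz with constant $\int|L|$. So (\ref{chi}) gives $\kappa_1(\chi(s)-1)=\mu\Gamma(2\pi j)+O(\epsilon_N)$. By (c), both $\kappa_1-e_\theta$ and $\kappa_2-\sigma_\theta^2$ are $O(\log N)$ on $\mathcal G$. Taking expectations, we obtain, up to a negligible term,
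$$\varphi(2\pi j+u)=c_j\varphi_0(u)\{1+O(\epsilon_N)\}\qquad(|u|\le u_N).$$
For $j\ne0$ we also have $q(s/N)/s=q(2\pi j/N)/(2\pi j)+O(u_N/|j|)$ on this interval. Further,
$$\frac1{2\pi}\int_{-\infty}^\infty e^{-iuy}\varphi_0(u)du=p_\theta(y),\qquad\int_{-\infty}^\infty|\varphi_0(u)|du=O(N^{-1/2}),$$
and the range $|u|>u_N$ is negligible in these integrals. Thus, up to a negligible term, the part $|s|>s_0$ of (\ref{inv}) is
$$p_\theta(y)\sum_{j\ne0}\frac{c_jq(2\pi j/N)e^{-2\pi ijy}}{-2\pi ij}+O\Bigl(\frac{\epsilon_Ne^{-\gamma\mu}}{\sqrt N}\sum_{j=1}^N\frac1j\Bigr).$$
The remainder is $O(N^{-3/5}e^{-\gamma\mu})$. By (\ref{fourier}), the finite sum has the same Fourier coefficients as the continuous function $E\Psi_\mu(y-\zeta/N)$, so the two are equal. This proves (\ref{smooth}).

It remains to remove $\zeta$. Put $d=N^{-1/2}/2$. Then $P[|\zeta/N|>d]=O(N^{-1})$, and so
$$P_\theta[\widetilde M\le y]\le P_\theta[\widetilde M+\zeta/N\le y+d]+O(N^{-1}).$$
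The function $y+\Psi_\mu(y)$ is nondecreasing and $|\Psi_\mu|\le1/2$. Hence
$$E\Psi_\mu(y+d-\zeta/N)\le\Psi_\mu(y+2d)+2d+O(N^{-1}).$$
Since $p_\theta=O(N^{-1/2})$ and $p_\theta'=O(N^{-1})$, formula (\ref{smooth}) at $y+d$ gives the upper bound. The same argument at $y-d$ gives the lower bound.

\medskip\noindent{\bf Proof of Theorem 2}

\medskip
Put $\rho_N=\rho(\mu)/\sqrt N$. We first check that
\begin{equation}\label{small}
R_N=o(\rho_N+h).
\end{equation}
If $\mu\ge\sqrt{\log N}$, then $N^{-1}=o(h)$; otherwise $N^{-1}=o(\rho_N)$ by Lemma 2. If $\gamma\mu\ge\log N$, the last term of $R_N$ is below $N^{-1}$. Otherwise Lemma 2 with $\epsilon=\gamma/20$ gives $\rho(\mu)\ge cN^{-1/20}e^{-\gamma\mu}$, and that term is $O(N^{-1/20}\rho_N)$. This proves (\ref{small}).

Let $\Phi_*(y)=\Phi(V_1^{-1/2}(y-E_1))$ and $d_N=\sup|\Phi_0-\Phi_*|$. Put $\beta_N=|E_1-e_0|/\sqrt N$ and $\beta_N'=|\sigma_0^2/V_1-1|$. Since $\beta_N'\to0$, comparison of the two normal laws gives
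$$d_N\asymp\min\{1,\beta_N+\beta_N'\},\qquad\sup|(\Phi_0-\Phi_*)'|\le Cd_N/\sqrt N .$$
As $E_1-e_0=E_0[D_X]$, formulas (\ref{bias}) and (\ref{var}) give
$$\beta_N=\lambda_N\sqrt N|b(h)|+O(h+N^{-1}),\qquad\beta_N'=O(h+N^{-1}).$$
Moreover $h\le C(\beta_N+\beta_N'+N^{-1})$. For $A=0$ this follows from (\ref{var}) and $B>0$, and for $A\ne0$ from $|b(h)|\ge ch$. Therefore
\begin{equation}\label{dN}
d_N+N^{-1}\asymp\min\{1,h+\sqrt N|b(h)|\}+N^{-1}.
\end{equation}
Theorem 1 gives
\begin{equation}\label{tri}
|\Delta_N-d_N|\le C(\rho_N+R_N).
\end{equation}

Next we show that the lattice term cannot be cancelled. Since $\Psi_\mu$ is periodic with mean $0$, there are $y_1,y_2\in[e_0,e_0+1]$ such that
$$\Psi_\mu(y_1-N^{-1/2})\ge0\ge\Psi_\mu(y_2+N^{-1/2}),$$
and one of these two values has modulus at least $\rho(\mu)/2$. We use the lower bound of Theorem 1 at $y_1$ and the upper bound at $y_2$, and subtract. Since $p_0\ge cN^{-1/2}$ on this interval, we get
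$$2\Delta_N\ge c\rho_N-CR_N-Cd_N/\sqrt N .$$
With (\ref{tri}), this yields
$$c(d_N+\rho_N)-CR_N\le\Delta_N\le C(d_N+\rho_N+R_N).$$
The order of $\Delta_N$ now follows from (\ref{small}) and (\ref{dN}).

Statement (i) is immediate. Also, $\Delta_N=o(N^{-1/2})$ holds exactly when $\rho(\mu)\to0$, $\sqrt Nh\to0$ and $Nb(h)\to0$. By Lemma 2, the first condition means $Nh\to\infty$. Given the first two, $Nb(h)=Nhf_0A+o(1)$ tends to $0$ exactly when $A=0$. This proves (ii).

\medskip\noindent{\bf Proof of Theorem 3}

\medskip
Consider a subsequence along which $2\gamma\mu/\log N\to t\in[0,\infty]$. If $t<1$, Lemma 2 gives $\rho_N\ge N^{-1+\epsilon}$ for some $\epsilon>0$. If $t=\infty$, then $Nh/\log N\to\infty$. In both cases $N\Delta_N/\log N\to\infty$ by Theorem 2.

Let $1\le t<\infty$. Then $R_N=O(N^{-1})$. By (\ref{bias}) and (\ref{var}), $E_1-e_0=O(N^{-1}\log^2N)$ and $\sigma_0^2=V_1+\mu B+O(1)$. So, uniformly in $x=V_1^{-1/2}(y-E_1)$,
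$$\Phi_0(y)-\Phi_*(y)=-\frac{\mu B}{2V_1}x\phi(x)+O(N^{-1}).$$
The maximum of $|x|\phi(x)$ is $(2\pi e)^{-1/2}$, attained at $x=\pm1$. Hence $d_N=(t+o(1))C^*N^{-1}\log N$. There is a point $y$ within distance $1$ of $E_1-\sqrt{V_1}$ with $\Psi_\mu(y-N^{-1/2})\ge0$. The lower bound of Theorem 1 at this point gives
$$\Delta_N\ge(t+o(1))C^*N^{-1}\log N .$$
This proves the inequality. It also shows that the limit $C^*$ requires $t=1$ for every such subsequence, that is, $h/h_N^*\to1$.

For $h=h_N^*$ we have $t=1$ and $e^{-\gamma\mu}=N^{-1/2}/\log N$. So $\rho_N=O(N^{-1})$ by Lemma 2, and (\ref{tri}) gives the limit $C^*$.

\medskip\noindent{\bf Proof of Theorem 4}

\medskip
We have $e_\theta-e_0=\sqrt{V_1}\,\delta_N-(E_\theta[D_X]-E_0[D_X])$. By (\ref{bias}) and (\ref{var}), $(e_\theta-e_0)/\sigma_\theta\to\delta$ and $\sigma_0/\sigma_\theta=1+O(N^{-1}+h^2)$. So Theorem 1 gives the first assertion.

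Let $h\ge h_N^*$. Then $N^{-1}=o(h)$, and Lemma 2 gives $\rho_N+R_N=O(N^{-1}+h^2)=o(h)$. By Theorem 1,
$$LP[\widetilde M]=\Phi\Bigl(\frac{e_\theta-e_0}{\sigma_\theta}-v_{1-\alpha}\Bigr)+o(h).$$
Note that $m(1-\lambda_N)\theta=4V_1\theta=\sqrt{V_1}\{\delta/f_0+o(1)\}$. Thus (\ref{shift}) and (\ref{var}) give
\begin{align*}
\frac{e_\theta-e_0}{\sqrt{V_1}}&=\delta_N-h\delta A\frac{f'(z_0)}{f_0}+o(h),\\
\frac{\sqrt{V_1}}{\sigma_\theta}&=1+2hf_0\Bigl(A-\frac B{1-\lambda}\Bigr)+o(h).
\end{align*}
We multiply these, expand $\Phi$ at $\delta_N-v_{1-\alpha}$, and apply Lemma 1. This gives the remaining assertions.

\medskip\noindent{\bf Proof of Theorem 5}

\medskip
Put $d_l=K_l-\overline K$, $Q_j=\sum_ld_l^j$, $a=\lambda_N(1-\lambda_N)$ and $T=\widetilde M-m\overline K$. The $d_l$ are bounded, $Q_1=0$ and $\widehat V=aQ_2$. Under $H_0$, given $Z$, the $r$ observations below $Z$ are independent, and their scores are $1-\ell_1,\cdots,1-\ell_r$ with $\ell_i$ copies of $\ell$. The other scores are $0$. Comparing $d_l$ with $I(Z_l<Z)-1/2$, we find
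$$|Q_2-N/4|+|Q_3|\le C\Bigl(1+\sum_{i=1}^r|\ell_i|\Bigr).$$
By (\ref{ell}), $E_0[|Q_3|I(\mathcal G)]=O(1+Nh)$. By Hoeffding's inequality, the event $\mathcal G'=\mathcal G\cap\{Q_2\ge N/8\}$ fails with negligible probability.

We condition on the combined order statistics and work on $\mathcal G'$. Then $T$ is the sum of $m$ of the $d_l$ drawn without replacement. Let $\psi(u)=Ee^{iu(I-\lambda_N)}$, where $I$ is Bernoulli with mean $\lambda_N$. Conditioning $N$ such variables on their sum, as in Erd\H{o}s \& R\'enyi \cite{ER}, shows that the characteristic function of $T$ is $G(s)/G(0)$, where
$$G(s)=\int_{-\pi}^\pi\prod_{l=1}^N\psi(u+sd_l)\,du .$$

Fix a small $u_0>0$ and then a smaller $s_1>0$. Let $s$ be real with $|s|\le s_1$, or complex with $|s|\le N^{-1/2}$. For $u_0\le|u|\le\pi$ each factor has modulus at most $1-c$. For $|u|\le u_0$ we use
$$\log\psi(z)=-az^2/2-ia(1-2\lambda_N)z^3/6+O(|z|^4).$$
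It shows that the product equals
$$e^{-a(Nu^2+Q_2s^2)/2}\Bigl\{1-\frac{ia(1-2\lambda_N)}6(Nu^3+3Q_2us^2+Q_3s^3)\Bigr\}$$
with an error at most $C(Nt^4+N^2t^6)e^{-2cNt^2}\le CN^{-1}e^{-cNt^2}$, where $t=|u|+|s|$. The terms odd in $u$ integrate to $0$. With $\epsilon=N^{-1}+|Q_3|N^{-3/2}=O(N^{-1/2})$, we get
$$G(s)=\sqrt{\frac{2\pi}{aN}}\Bigl\{e^{-\widehat Vs^2/2}+O(\epsilon e^{-cN|s|^2})\Bigr\},$$
and hence
$$\bigl|G(s)/G(0)-e^{-\widehat Vs^2/2}\bigr|\le C\epsilon e^{-cN|s|^2}.$$
This difference is an entire function which vanishes at $0$. By the Schwarz lemma, it is at most $C\epsilon\sqrt N|s|$ for $|s|\le N^{-1/2}$. Its integral against $ds/|s|$ over $[-s_1,s_1]$ is therefore $O(\epsilon)$, and $E_0[\epsilon I(\mathcal G')]=O(N^{-1}+hN^{-1/2})$.

For real $|s|\ge s_1$ we shift $u$, using the periodicity of $|\psi|$, and drop the factors with $Z_l\ge Z$. This gives
$$\Bigl|\frac{G(s)}{G(0)}\Bigr|\le C\sqrt N\int_{-\pi}^\pi\prod_{i=1}^r|\psi(u-s\ell_i)|du .$$
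Now $|\psi(u)|\le1-a(1-\cos u)$ and $E^*\cos(u-s\ell)\le|\chi(s)|$. By (\ref{cramer}), on $\mathcal G$ the expectation of the right side given $Z$ is at most $C\sqrt Ne^{-cNh}$. This is $O(N^{-2})$ if $C_0$ is large.

Finally we apply Esseen's smoothing inequality conditionally, over $|s|\le\sqrt N$. Its truncation term is $C(\widehat VN)^{-1/2}=O(N^{-1})$, and $e^{-\widehat Vs^2/2}$ is negligible for $|s|\ge s_1$. Taking expectations gives the theorem.

\medskip\noindent{\bf Proof of Theorem 6}

\medskip
With $T$ as above, $T=M^\dagger-E_1-(1-\lambda_N)D_X+\lambda_ND_Y$. Since $(1-\lambda_N)m=\lambda_Nn=4V_1$, the terms $b(h)$ in (\ref{shift}) cancel, and
\begin{equation}\label{ET}
\frac{E_\theta[T]}{\sqrt{V_1}}=\delta_N-h\delta A\frac{f'(z_0)}{f_0}+o(h).
\end{equation}
By (\ref{rep}), $T+E_1$ is conditionally a sum of $r$ independent bounded variables. By (\ref{ell}) and (\ref{kap}), on $\mathcal G$ we have $E^*T=E_\theta[T]+O(\sqrt\omega\,W)$ and
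\begin{align*}
V^*[T]&=\kappa_2\{1-(1-\lambda_N)E^*\ell-\lambda_NE^*\ell'\}^2\\
&\qquad+(1-\lambda_N)^2\kappa_1V^*[\ell]+\lambda_N^2(r-\kappa_1)V^*[\ell']\\
&=V_T+O(\omega+\sqrt\omega\,W),
\end{align*}
where $V_T=V_1\{1-4hf_0(A-B)\}$. Here we used $(1-\lambda_N)^2m+\lambda_N^2n=4V_1$.

We apply the Berry--Esseen theorem conditionally. We then expand the normal distribution function to first order in the variance and to second order in the mean. The term linear in $E^*T-E_\theta[T]$ has negligible expectation on $\mathcal G$. So, uniformly in $y$,
\begin{equation}\label{PT}
P_\theta[T\le y]=\Phi\Bigl(\frac{y-E_\theta[T]}{\sqrt{V_T}}\Bigr)+O(N^{-1/2}+\omega/N),
\end{equation}
and the remainder is $o(h)$.

For the denominator we use the identity
$$\frac{\widehat V}{V_1}=4\overline K(1-\overline K)-\frac4N\sum_{l=1}^NK_l(1-K_l).$$
Condition as in (c) and also on $M^\dagger$. By (\ref{ell}), on $\mathcal G$ the averages $\overline K$ and $N^{-1}\sum K_l(1-K_l)$ have means $1/2+O(h)$ and $hf_0(A-B)+o(h)$, and variances $O(h/N)$. By Chebyshev's inequality, they are within $h(Nh^2)^{-1/4}=o(h)$ of their means, except with probability $O(N^{-1/2})$. Thus $\widehat V=V_T\{1+o(h)\}$ uniformly outside an event of probability $o(h)$. With (\ref{PT}), this gives
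$$P_\theta[\widehat M>v_{1-\alpha}]=\Phi\bigl(E_\theta[T]/\sqrt{V_T}-v_{1-\alpha}\bigr)+o(h).$$
By (\ref{ET}),
$$\frac{E_\theta[T]}{\sqrt{V_T}}=\delta_N+h\delta\Bigl\{2f_0(A-B)-A\frac{f'(z_0)}{f_0}\Bigr\}+o(h),$$
and the theorem follows from Lemma 1.

\end{document}
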